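# Nonconvergence of the Primal Iterates of Proximal Column Generation on a Convex Program with One Linear Constraint

Claude

*Autonomous unpublished manuscript*

For convex programs satisfying Slater's condition, Auslender proved that every limit point of the primal sequence of his proximal extension of the column generation method (PECGM) is optimal. We show that this cannot be improved to convergence. For each proximal parameter $\gamma>0$ we construct a nonsmooth convex program on a ball of $\mathbb R^3$, with one linear constraint, and a starting point from which the iterates and their averages accumulate at every point of a segment. All steps are exact, all master problems have unique primal and dual solutions, and a Hölderian error bound holds. For one affine constraint whose removal lowers the optimal value, dimension three is minimal: in the plane, the iterates converge or reach a solution after finitely many steps.

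*Keywords:* Column generation, proximal method, convergence of iterates, error bound, conic optimization, counterexample

## 1. Introduction

Let $Q\subset\mathbb R^n$ be compact and convex, and let $f,F:Q\to\mathbb R$ be continuous and convex. We study the problem

$$(P)\quad v_P=\min\{f(x)\mid x\in C\},\qquad C=\{x\in Q\mid F(x)\le0\},$$

with optimal set $\Sigma$. Its dual $(D)$ maximizes $\theta(u)=\min_{x\in Q}L(x,u)$ over $u\ge0$, where $L(x,u)=f(x)+uF(x)$.

Building on Magnanti, Shapiro and Wagner [7], Auslender [2] introduced the algorithm **PECGM** for general conic constraints. With one constraint and exact steps it reads as follows. Fix $\gamma>0$ and $x_1\in Q$ with $F(x_1)<0$. Given the columns $x_1,\dots,x_k$, find a solution $\Lambda^k=(\lambda_j^k)$ of the master problem

$$(P_k)\quad \alpha_k=\min\Big\{\sum_{j\le k}\lambda_jf(x_j)\ \Big|\ \sum_{j\le k}\lambda_jF(x_j)\le0,\ \sum_{j\le k}\lambda_j=1,\ \lambda_j\ge0\Big\}$$

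and a solution $u^k$ of its dual $(D_k)$. Then set

$$y^k=\sum_{j\le k}\lambda^k_jx_j,\qquad x_{k+1}=\operatorname*{argmin}_{x\in Q}\Big\{L(x,u^k)+\frac\gamma2\|x-y^k\|^2\Big\}.\tag{1}$$

Theorem 3.3 of [2] states that these sequences are bounded and that the limit points of $\{y^k\}$ lie in $\Sigma$. This leaves three questions.

The first is whether $\{y^k\}$ converges. If $F\equiv-1$, then PECGM is the proximal point algorithm, whose iterates always converge in finite dimension [8]. (Güler's counterexample to strong convergence [6] is infinite dimensional.) In Section 3 we show that a single linear constraint can destroy convergence. The example involves no ties and no errors, so no rule for choosing among master solutions can avoid it.

The second is whether averaging or an error bound restores convergence. In our example the arithmetic means of the iterates also fail to converge, although a Hölderian error bound holds and $(D)$ has a unique solution.

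The third is how small such an example can be. Ours has three variables. In Section 2.2 we show that two do not suffice for one affine constraint with $\min_Qf<v_P$, unless the algorithm has already found a solution. General cones are discussed in Section 4.

The closest counterexamples we know are those of Bolte and Pauwels [5] for several methods of smooth convex optimization, and of Bolte, Combettes and Pauwels [3] for the Frank–Wolfe algorithm. Like these authors, we prescribe a trajectory and then fit a function to it. The mechanism here is specific to column generation. The proximal steps become very short, while the master problem gives a small weight to one old column for a long time. These weights carry the iterates from one end of $\Sigma$ to the other. To our knowledge, no example of nonconvergence was previously available for PECGM with $\gamma>0$.

## 2. Theoretical results

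### 2.1. Preliminaries

The *line* of the column $x_j$ is $\ell_j(u)=L(x_j,u)$. Its slope is $b_j=F(x_j)$, and

$$(D_k)\quad \alpha_k=\max_{u\ge0}\ \min_{j\le k}\ell_j(u).$$

We call $j\le k$ *active at $k$* if $\ell_j(u^k)=\alpha_k$. By complementary slackness, only active columns have positive weight, and $\sum_j\lambda_j^kb_j=0$ when $u^k>0$.

**Lemma 2.1.** *Suppose that two of the lines $\ell_1,\dots,\ell_k$ have nonzero slopes of opposite signs and meet at $u>0$, and that all the others are strictly higher at $u$. Then $u$ is the only solution of $(D_k)$, and $(P_k)$ has a unique solution. It gives each of the two columns a weight proportional to the absolute slope of the other.*

**Proof.** On either side of $u$, one of the two lines falls below their common value. Hence $u$ is the only maximizer, and complementary slackness determines the weights. □

The next lemma turns a list of points and lines into a run of PECGM. It uses the standard interpolation of a convex function by affine minorants (see [9]). We write $x=(X,b)\in\mathbb R^2\times\mathbb R$ and call $X$ the *position* of $x$.

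**Lemma 2.2.** *Let $\gamma=1$ and $F(X,b)=b$. For $j\ge1$, let $x_j=(X_j,b_j)\in Q$, with $b_1<0$, and let $\ell_j$ be an affine function of slope $b_j$. Suppose that the master problems with costs $\ell_j(0)$ have unique solutions $\Lambda^k,u^k$, and that $\{u^k\}$ is bounded. Write $\sum_j\lambda_j^kx_j=(Y^k,\beta^k)$ and*

$$d_k=Y^k-X_{k+1},\qquad \tilde u^k=u^k+b_{k+1}-\beta^k\qquad(k\ge1).$$

*Set $d_0=0$. Suppose that, for some choice of $\tilde u^0$,*

$$\ell_j(\tilde u^k)\ \ge\ \Pi_k(X_j)\quad\forall j\ge1,\ k\ge0,\qquad\text{where }\ \Pi_k(X)=\ell_{k+1}(\tilde u^k)+\langle d_k,X-X_{k+1}\rangle.\tag{2}$$

*Let $\varphi:\mathbb R^3\to\mathbb R$ be convex with $\varphi(x_j)\le\ell_j(0)$ for all $j$. Then there is a finite convex function $f\ge\varphi$ for which PECGM, started at $x_1$, generates exactly these columns and lines.*

**Proof.** Set $f(X,b)=\max\{\varphi(X,b),\ \sup_k[\Pi_k(X)-\tilde u^kb]\}$. The affine functions have bounded gradients and, by (2), are bounded above at $x_1$. So $f$ is finite.

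Since (2) is an equality for $j=k+1$, we have $f(x_j)=\ell_j(0)$ for all $j$ and $(d_k,-\tilde u^k)\in\partial f(x_{k+1})$. Thus $y^k-x_{k+1}=(d_k,u^k-\tilde u^k)$ is a subgradient of $L(\cdot,u^k)$ at $x_{k+1}$, which gives (1). □

### 2.2. Convergence in the plane

**Theorem 2.3.** *Let $n\le2$, let $F$ be affine, and suppose that $\min_Qf<v_P$. In every run of (1), either some $y^k$ is optimal or $\{y^k\}$ converges to an optimal solution.*

**Proof.** Suppose that no $y^k$ is optimal, so that $\alpha_k\ge f(y^k)>v_P$. Put $\delta_k=\alpha_k-\ell_{k+1}(u^k)$. The optimality condition for (1) is

$$L(x,u^k)\ge\ell_{k+1}(u^k)+\gamma\langle y^k-x_{k+1},x-x_{k+1}\rangle\qquad\forall x\in Q.$$

Taking first $x=y^k$ and then minimizing over $x$, we obtain

$$\gamma\|x_{k+1}-y^k\|^2\le\delta_k,\qquad v_P\ge\theta(u^k)\ge\alpha_k-\delta_k-\sqrt{\gamma\delta_k}\,\operatorname{diam}Q.\tag{3}$$

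In particular $\delta_k>0$, so all the lines are distinct.

The sequence $\{u^k\}$ is bounded because $v_P\le\ell_1(u^k)$. For $l>k$ we have $\delta_k\le\alpha_k-\alpha_l+|b_{k+1}|\,|u^k-u^l|$. Applying this along convergent subsequences of $\{u^k\}$ gives $\delta_k\to0$. By (3), $x_{k+1}-y^k\to0$, $\alpha_k\to v_P$ and $\theta(u^k)\to v_P>\theta(0)$. Hence $u^k>0$ and $F(y^k)=0$ for large $k$, and $b_k\to0$.

The set $\{F=0\}$ has dimension at most one. The points $y^k$ lie outside the interval $\Sigma\cap\{F=0\}$ and approach it, so they can accumulate only at its endpoints. Suppose that there are two limit points. Call a large index $k$ a *switch* if $y^{k-1}$ and $y^k$ are near different endpoints. There are infinitely many switches.

We need two facts. First, let $l\le k$ be active at $k'>k$. Then $u^{k'}\ne u^k$, because $\ell_{k+1}(u^k)<\ell_l(u^k)$. Comparing values at these two points gives

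$$b_l(u^{k'}-u^k)\le0,\qquad (b_l-b_j)(u^{k'}-u^k)\le0\quad\text{for every $j$ active at $k$}.\tag{4}$$

Thus $|b_l|\ge|b_j|$ whenever $b_lb_j>0$. Applied to consecutive indices, (4) also shows that no two columns $j<k$ active at $k$ have slopes of strictly opposite signs. So for large $k$,

$$\sum_{j<k}\lambda_j^k|b_j|=\lambda_k^k|b_k|.\tag{5}$$

Second, if $p<k$ is active at $k$ and $b_p=0$, then $y^{k-1}=x_p$. Indeed, in this case $\alpha_{k-1}=\alpha_k$, and the distinct points $u^{k-1},u^k$ both solve $(D_{k-1})$. Every line with positive weight in $\Lambda^{k-1}$ therefore coincides with $\ell_p$.

For fixed $j$ we have $\lambda^k_j\to0$. This follows from (5) if $b_j\neq0$, and from $\alpha_k\to v_P<\alpha_j$ if $b_j=0$. Each late column $x_j$ is near the same endpoint as $y^{j-1}$. Consequently, at a late switch $k$, more than half of the weight is carried by late columns near the endpoint just reached. By the second fact their slopes are nonzero. Their indices do not exceed the preceding switch.

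At such a switch, let $m_k$ be the smaller of $|b_k|$ and $\max\{|b_j|\mid j<k\text{ active at }k\}$. By (5), $m_k>0$, and there are active slopes of both signs with absolute value at least $m_k$. At the next switch $k'$, the columns just described have indices at most $k$, so their absolute slopes are at least $m_k$ by (4). Since they carry more than half of the weight, (5) gives $|b_{k'}|\ge m_k$. Hence $m_{k'}\ge m_k$, which contradicts $b_k\to0$. □

## 3. A nonconvergent run of the proximal column generation method

We construct positions and lines as in Lemma 2.2. The third coordinate of a column is always the slope of its line.

The run is divided into cycles. Cycle $i\ge1$ starts from two distinguished columns, the *anchors*, with positions $A_{i-1}$ and $A_i$. In its first stage the master problem pulls the iterates from $A_i$ almost to $A_{i-1}$. In its second stage the proximal steps move them slightly sideways, to a new anchor $A_{i+1}$. This sideways move makes the later, better columns compatible with (2).

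**Parameters.** Let $\varepsilon_1>0$ be small and put $\varepsilon_{i+1}=2^{-1/20}\varepsilon_i^3$. Let $U\ge1$, to be fixed later, and put $\omega_i=U+(-1/2)^i$ for $i\ge0$. Within cycle $i$ we omit the index $i$, and primes refer to cycle $i+1$. Set

$$S=\varepsilon^{20},\qquad s=\varepsilon^{60},\qquad t=s^3/4,\qquad\sigma=\varepsilon^{55},\qquad N=\lceil\varepsilon^{-58}\rceil.$$

All constants in $O(\cdot)$ are absolute. We choose $\varepsilon_1$ so small that the finitely many asymptotic comparisons below hold for every $\varepsilon\le\varepsilon_1$.

In cycle $i$ we write lines in the variable $w$ defined by $u=\omega_{i-1}+\kappa w$, where $\kappa=(\omega_i-\omega_{i-1})/2$. Then $u=U$ corresponds to $w=4/3$, and

$$w'=4-2w,\qquad s(2-w)=S'w',\qquad t(w-1)=s'(2-w').\tag{6}$$

Put $\chi=\kappa^{-2}$, so that $\chi\le4^i\le1/\varepsilon$. If $\beta^k=0$ and the new line has slope $-a$ in $w$, the passage from $u^k$ to $\tilde u^k$ reads $\tilde w=w-\chi a$.

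**State at the start of a cycle.** We maintain the following property.

$(I)$ *The latest column is an anchor with position $A=A_i$ and line $s(2-w)$. The preceding anchor has position $B=A_{i-1}$ and line $Sw$. All other existing lines are at least $S^2$ on $[0,2]$. An orthonormal basis $(e,\nu)$ of $\mathbb R^2$ is given, with $A-B=De$ and $0.9\le D\le1$.*

We start with two columns $x_1,x_2$ having positions $A_0=(0,0)$, $A_1=(1,0)$ and the lines required by $(I)$, and with the standard basis. Since $\kappa=-3/4$ in the first cycle, $b_1<0$.

Within a cycle we use coordinates with origin $B$ and axes $e,\nu$. Thus $A=(D,0)$. The second coordinate of $X$ is denoted by $r(X)$. The columns of the cycle have positions $Z_j$ and lines $g_j$, beginning with $Z_0=A$ and $g_0(w)=s(2-w)$.

**Stage 1.** Put $d=(s,-\sigma)$, $a_0=s$ and $\pi_j=\langle d,Z_j\rangle$. The slope of $g_j$ will be $-a_j$. As long as $a_j>0$, define $w_j$ by $g_j(w_j)=Sw_j$, and set

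$$\eta_j=\frac{a_j}{S+a_j},\qquad Z_{j+1}=(1-\eta_j)Z_j-d,\qquad\Delta_j=\pi_j-\pi_{j+1}=\eta_j\pi_j+\|d\|^2,$$

$$a_{j+1}=\begin{cases}(\pi_{j+1}-\varepsilon s)/4&\text{if }\pi_{j+1}>\varepsilon s,\\-t&\text{otherwise,}\end{cases}\qquad\tilde w_j=w_j-\chi a_{j+1},$$

$$g_{j+1}(w)=g_j(w)-\Delta_j+(a_j-a_{j+1})(w-\tilde w_j).\tag{7}$$

Since $\pi_j$ decreases by at least $\|d\|^2$ at each step, the stage ends at an index $J$ with $a_J=-t$. Write $g_J(w)=c+t(w-1)$.

**Lemma 3.1.**

*i) $J\le\varepsilon^{-42}$. For $j\le J$ we have $Z_j=p_jA-q_jd$ with $\varepsilon/2\le p_j\le1$ and $0\le q_j\le j$. Both coordinates of $Z_j$ are nonnegative, and*

$$Z_J=(\varepsilon,0)+O(\varepsilon^8),\qquad r(Z_J)\ge\varepsilon^{15}/2,\qquad\pi_0-\pi_j\le2\varepsilon^{45}r(Z_j).\tag{8}$$

*ii) For $0\le j<J$, the sequences $w_j$ and $\tilde w_j$ are strictly decreasing and lie in $(0,2\varepsilon^{40}]$. Moreover $s\le c\le1.2s$.*

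*iii) For $1\le j<J$, we have $g_j-g_{j+1}\ge\|d\|^2/3$ on $[0,2]$.*

**Proof.** *i)* For $j<J$ the numbers $a_j,\eta_j,\pi_j,\Delta_j$ are positive and decreasing. Since $\eta_0\le\varepsilon^{40}$ and $\varepsilon s<\pi_j\le s$,

$$\tfrac12\varepsilon^{41}a_j+\|d\|^2\le\Delta_j\le2\varepsilon^{100}.\tag{9}$$

Thus $J\ge3$ and $\varepsilon s-2\varepsilon^{100}\le\pi_J\le\varepsilon s$. For $1\le j\le J-2$ we have $a_{j+1}=a_j-\Delta_j/4\le(1-\varepsilon^{41}/8)a_j$, while $a_{J-2}\ge\|d\|^2/4$. Hence $J=O(\varepsilon^{-41}\log(1/\varepsilon))$, and so $J\le\varepsilon^{-42}$.

The formula for $Z_j$ holds with $p_0=1$, $q_0=0$ and

$$p_{j+1}=(1-\eta_j)p_j,\qquad q_{j+1}=(1-\eta_j)q_j+1.$$

By induction, $q_j\le j$ and $1-p_j\le\varepsilon^{40}q_j$. We have $\pi_j=sDp_j-q_j\|d\|^2$, with $q_j\|d\|^2=O(\varepsilon^8s)$ and $q_j\|d\|=O(\varepsilon^{13})$. Therefore $Dp_J=\varepsilon+O(\varepsilon^8)$. This gives the bounds on $p_j$, the signs of the coordinates and the estimate of $Z_J$.

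The other two assertions in (8) follow from $r(Z_j)=\sigma q_j$, from $q_J\ge\varepsilon^{-40}(1-p_J)$, and from

$$\pi_0-\pi_j=sD(1-p_j)+q_j\|d\|^2\le2\varepsilon^{100}q_j.$$

*ii)* For $1\le j<J$, including the last step,

$$0<a_j-a_{j+1}\le\Delta_j/4+t\le\Delta_j/3.\tag{10}$$

For $j+1<J$ we have $\chi a_{j+1}\le\varepsilon^{59}$, so (7) and (9) give

$$(S+a_{j+1})(w_j-w_{j+1})=\Delta_j-\chi a_{j+1}(a_j-a_{j+1})\ge\Delta_j/2.$$

Thus $w_j-w_{j+1}\ge\Delta_j/(4S)$. By (10), $\tilde w_j-\tilde w_{j+1}\ge\Delta_j/(4S)-\Delta_{j+1}/(3\varepsilon)>0$. Both sequences are therefore decreasing, and they are at most $w_0\le2\varepsilon^{40}$.

Summing (7), we get for $j\le J$

$$g_j(0)=s(2-D)+\pi_j-\sum_{l<j}(a_l-a_{l+1})\tilde w_l\ \ge\ s+\pi_j-4\varepsilon^{100}\ \ge\ s.$$

For $j<J$ it follows that $w_j=g_j(0)/(S+a_j)\ge\varepsilon^{40}/2$ and $\tilde w_j>0$. The same identity now gives $g_J(0)\le(1.1+\varepsilon)s$. Finally $c=g_J(0)+t$.

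*iii)* Use (7), (10) and $w-\tilde w_j\le2$. □

**Stage 2.** Put $\mu=t/(s+t)\le\varepsilon^{120}$, and define $\tau>0$ by $\tau^2\sum_{l=1}^N(1-\mu)^{-l}=c$. Since $N\mu=O(\varepsilon^{62})$,

$$0.9\,\varepsilon^{59}\le\tau\le1.1\,\varepsilon^{59},\qquad0.9\,\varepsilon\le c/\tau\le1.1\,\varepsilon.$$

By (8) and the intermediate value theorem, there is $\psi\in[\varepsilon/2,2\varepsilon]$ such that $\nu'=(\sin\psi,\cos\psi)$ satisfies $\langle\nu',A-Z_J\rangle=c/\tau$. Put $c_J=c$. For $J\le j<J+N$, define

$$Z_{j+1}=(1-\mu)Z_j+\mu A+\tau\nu',\qquad c_{j+1}=(1-\mu)c_j-\tau^2,\qquad g_{j+1}(w)=c_{j+1}+t(w-1).$$

The last column is the new anchor, with position $A'=Z_{J+N}$. By induction and the choice of $\tau$,

$$c_j=\tau\langle\nu',A-Z_j\rangle,\qquad c_J>\dots>c_{J+N-1}\ge\tau^2\ge s^2,\qquad c_{J+N}=0.\tag{11}$$

For $J\le j<J+N$, let $w_j$ be the point where $g_j$ meets $g_0$, and put $\tilde w_j=w_j+\chi t$. Since $2-w_j=(c_j+t)/(s+t)$,

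$$0.8\le w_j\le\tilde w_j\le2-\varepsilon^{59}.\tag{12}$$

**Lemma 3.2.**

*i) Property $(I)$ holds at the start of every cycle, and $\|A_{i+1}-A_{i-1}\|\le3\varepsilon_i$. The positions of cycle $i$ are within $O(\varepsilon_i)$ of $[A_{i-1},A_i]$, and those of Stage 2 are within $O(\varepsilon_i)$ of $A_{i+1}$.*

*ii) For $0\le j<J+N$, the master problem whose latest column is $Z_j$ has unique primal and dual solutions and value at most $2s$. In the notation of Lemma 2.2, $\beta^k=0$, and $u^k,\tilde u^k$ correspond to $w_j,\tilde w_j$. Moreover $d_k=d$ if $j<J$, and $d_k=-\tau\nu'$ if $j\ge J$.*

*iii) Every column generated after $A'$ has a line at least $-2t$ on $[0,2]$ and a position with $r\ge\varepsilon^4/8$. Every column from $Z_J$ on has $r\ge\varepsilon^{15}/2$.*

**Proof.** *i)* In Stage 2, $Z_j-A$ equals $(1-\mu)^{j-J}(Z_J-A)$ plus a multiple of $\nu'$ of length at most $N\tau\le c/\tau$. By (11), $A'-A$ is orthogonal to $\nu'$. Hence

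$$A'-A=(1-\mu)^N\big(Z_J-A+(c/\tau)\nu'\big).$$

With Lemma 3.1 this gives the assertions on positions, together with $r(A')\ge\varepsilon/2$ and $D-3\varepsilon\le D'\le D$. Since $\sum_i\varepsilon_i\le2\varepsilon_1$, all the lengths $D$ remain in $[0.9,1]$. We take $e'=(A'-A)/D'$.

By (6), the lines of $A$ and $A'$ have the form required in the next cycle, whose interval $w'\in[0,2]$ is $w\in[1,2]$. On this interval all other lines are at least $s^2\ge S'^2$, by $(I)$, Lemma 3.1 iii) and (11).

*ii)* We apply Lemma 2.1. For $j<J$, use $g_j$ and the line of $B$. They meet at height $Sw_j\le2s<S^2$. For $l<j$ we have $g_l(w_j)>g_l(w_l)=Sw_l>Sw_j$. The weight of $B$ is $\eta_j$.

For $j\ge J$, use $g_j$ and $g_0$. They meet at height at most $1.2s$. At that point the line of $B$ and the other lines preceding the cycle are at least $S^2$. The lines $g_1,\dots,g_{j-1}$ exceed $g_j$ by Lemma 3.1 iii) and (11). The weight of $A$ is $\mu$.

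In both cases the formula for $d_k$ follows from the definition of $Z_{j+1}$.

*iii)* Every later line is positive at $u=U$, and its absolute slope is at most that of the line of $A'$. This gives the bound $-2t$.

The vectors $\nu$ of any two cycles form an angle of at most $4\varepsilon_1$. So every later step $-d_k$ has a positive component along $\nu$. For Stage 1 of the next cycle, Lemma 3.1 i) then gives

$$r(Z'_j)\ge p'_j\,r(A')\ge(\varepsilon'/2)(\varepsilon/2)\ge\varepsilon^4/8.$$

Each subsequent position is obtained by adding such a step to a convex combination of two positions no older than $A'$. Hence the bound persists.

Finally, $r$ increases during Stage 2 because $\mu r(Z_j)<\tau\cos\psi$. With (8), this proves the last assertion. □

In particular, all positions are within $O(\varepsilon_1)$ of $[A_0,A_1]$, so their mutual distances are at most $2$.

**Lemma 3.3.** *If $U$ is large enough, the inequalities (2) hold with $\tilde u^0=2U$.*

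**Proof.** *The indices $k=0,1$.* The positions, the slopes and the values $\ell_j(U)\in(0,1]$ do not depend on $U$. We have $b_1<-b_2<0$, and $|b_j|\le b_2/4$ for $j\ge3$. Also $u^1=0$ and $\tilde u^1=b_2-b_1<1$. Therefore

$$\ell_j(2U)-\ell_1(2U)\ge\tfrac34Ub_2-1\quad(j\ne1),\qquad\ell_j(\tilde u^1)-\ell_2(\tilde u^1)\ge\tfrac34(U-1)b_2-1\quad(j\ne2).$$

For large $U$ both bounds exceed $2$. This suffices, since $d_0=0$ and $\|d_1\|=1$.

*A step $j<J$ of Stage 1.* Here lines are evaluated at $\tilde w_j$, and the affine function in (2) is

$$\Pi(X)=g_{j+1}(\tilde w_j)-\pi_{j+1}+\langle d,X\rangle.$$

There are five kinds of columns to check.

(a) *The columns $Z_0,\dots,Z_J$.* By (7), the quantity $g_l(\tilde w_j)-\langle d,Z_l\rangle$ changes by $(a_l-a_{l+1})(\tilde w_j-\tilde w_l)$ from $l$ to $l+1$. This change is nonpositive for $l\le j$ and nonnegative for $l\ge j$. So the quantity is minimal at $l=j+1$, which is (2).

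(b) *The columns $Z_{J+1},\dots,Z_{J+N}$.* The same quantity now changes by

$$\tau(\sigma\cos\psi-s\sin\psi)-\tau^2-\mu c_l-\mu\langle d,A-Z_l\rangle.$$

This is positive, since $\tau\sigma\cos\psi\ge\varepsilon^{114}/2$ and the other terms are $O(\varepsilon^{118})$.

(c) *The anchor $B$.* From $g_{j+1}(\tilde w_j)=Sw_j+\chi a_ja_{j+1}-\Delta_j$ we get

$$S\tilde w_j-\Pi(0)=\pi_j-\chi(S+a_j)a_{j+1}\ge\varepsilon^{61}-2\varepsilon^{79}>0.$$

This also shows that $\Pi(X)\le2s+\langle d,X\rangle$ for every $X$.

(d) *The other earlier columns.* Their lines are at least $S^2=\varepsilon^{40}$, while $\Pi(X)\le2s+2\|d\|=O(\varepsilon^{55})$.

(e) *The columns after $A'$.* By Lemma 3.2 iii), $\Pi(X)\le4s-\sigma\varepsilon^4/8=4s-s/(8\varepsilon)\le-2t$, while their lines are at least $-2t$.

*A step $J\le j<J+N$ of Stage 2.* By (11), the affine function in (2) is now

$$\Pi(X)=t(\tilde w_j-1)+\tau\langle\nu',A-X\rangle=t(\tilde w_j-1)-\tau r'(X).$$

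Its first term is the value at $\tilde w_j$ of the line of $A'$.

(a) *The columns $Z_J,\dots,Z_{J+N}$.* Equality holds in (2), by (11).

(b) *The columns $Z_1,\dots,Z_{J-1}$.* Since $\langle\nu',Z_l\rangle\ge0$, Lemma 3.1 iii) gives

$$\Pi(Z_l)-\Pi(Z_{l+1})=-\tau\langle\nu',\eta_lZ_l+d\rangle\le\tau\|d\|\le\|d\|^2/3\le g_l(\tilde w_j)-g_{l+1}(\tilde w_j).$$

So (2) follows by backward induction from $l=J$.

(c) *The anchor $A$ and the earlier columns.* By (12), $g_0(\tilde w_j)\ge\varepsilon^{119}\ge t\ge\Pi(A)$. All earlier lines, including that of $B$, are at least $\varepsilon^{40}$ at $\tilde w_j$, while $\Pi=O(\varepsilon^{59})$ at their positions.

(d) *The columns $Z'_1,\dots,Z'_{J'}$ of the next cycle.* In the variable of that cycle, the evaluation point is $w'=4-2\tilde w_j\ge2\varepsilon^{59}>2\varepsilon'^{40}$. It exceeds all the Stage 1 points $\tilde w'_l$. Summing (7) and using (8) and $\tau\ge\varepsilon'^{20}$, we get

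$$g'_l(w')\ge g'_0(w')-(\pi'_0-\pi'_l)\ge g'_0(w')-2\varepsilon'^{45}r'(Z'_l)\ge\Pi(Z'_l).$$

(e) *All remaining columns.* Lemma 3.2 iii), applied to the next cycle, gives $r'(X)\ge\varepsilon'^{15}/2$. Since $t=2\varepsilon'^{60}$, we have $\Pi(X)\le t-\varepsilon'^{35}/2\le-2t$. Their lines are at least $-2t$. □

**Theorem 3.4.** *Let $\gamma>0$, let $Q$ be the closed ball of radius $2$ centered at the origin of $\mathbb R^3$, and let $F(X,b)=b$. There are a convex function $f:\mathbb R^3\to\mathbb R$ and a point $x_1\in Q$ with $F(x_1)<0$ for which the following hold.*

*i) The optimal set $\Sigma$ is a segment of length at least $0.9$. Problem $(D)$ has a unique solution, which is positive. For some $c_0>0$,*

$$f(x)-v_P\ge c_0\operatorname{dist}(x,\Sigma)^{120}\qquad\forall x\in C.\tag{13}$$

*ii) In the run (1) started at $x_1$, every $(P_k)$ and every $(D_k)$ has a unique solution. The sequence $\{u^k\}$ converges, $y^{k+1}-y^k\to0$, and $f(y^k)-v_P=O(k^{-30/29})$.*

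*iii) Each of the sequences $\{y^k\}$, $\{x_k\}$ and $\{\frac1k\sum_{j\le k}y^j\}$ has the whole of $\Sigma$ as its set of limit points.*

**Proof.** Multiplying both $f$ and $\gamma$ by a positive number rescales $u^k$ and leaves $x_k,y^k$ unchanged. So we may take $\gamma=1$.

By Lemma 3.2 i), the even anchors converge and so do the odd ones. The two limits are at distance at least $0.9$. Let $\Sigma_0\subset\mathbb R^2\times\{0\}$ be the segment joining them.

*i)* In cycle $i$, each column $Z_0,\dots,Z_{J+N-1}$ is within $O(\varepsilon_i)$ of $\Sigma_0$, and its line is at least $s^2=\varepsilon_i^{120}$ at $u=U$. Also $\ell_1(U)>0$. Thus, for some $c_0>0$, the convex function

$$\varphi(X,b)=c_0\operatorname{dist}((X,b),\Sigma_0)^{120}-Ub$$

satisfies $\varphi(x_j)\le\ell_j(U)-Ub_j=\ell_j(0)$ for all $j$. Lemmas 3.2 and 3.3 allow us to apply Lemma 2.2. We obtain $f\ge\varphi$ for which PECGM generates our columns.

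The costs of the anchors tend to $0$. Hence $f$ vanishes at the endpoints of $\Sigma_0$, and therefore on $\Sigma_0$, by convexity and $f\ge\varphi$. On $C$ we have $-Ub\ge0$. This proves $v_P=0$, $\Sigma=\Sigma_0$ and (13).

The inequality $f\ge\varphi$ also gives $\theta(U)=0$. The even anchors have decreasing lines with zeros $\omega_i\downarrow U$, and the odd anchors have increasing lines with zeros $\omega_i\uparrow U$. Hence $\theta(u)<0$ for $u\ne U$.

*ii)* Uniqueness is clear for $k=1$ and follows from Lemma 3.2 ii) for $k\ge2$. During cycle $i$, the multiplier lies between $\omega_{i-1}$ and $\omega_i$, so $u^k\to U$. The weight of the latest column is at least $1-\varepsilon_i^{40}$, so $y^k-x_k\to0$. Also $x_{k+1}-y^k\to0$, and therefore $y^{k+1}-y^k\to0$.

Cycle $i$ has at most $\varepsilon_i^{-42}+\lceil\varepsilon_i^{-58}\rceil$ steps. During it, $k=O(\varepsilon_i^{-58})$ and $f(y^k)\le\alpha_k\le2\varepsilon_i^{60}$. This gives the rate.

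*iii)* Each of the three sequences approaches $\Sigma$ and has consecutive differences tending to zero. Its limit set is therefore a connected subset of $\Sigma$, and it suffices to find both endpoints in it. For $\{x_k\}$ and $\{y^k\}$, use the indices of the anchors.

For the averages, Stage 2 of cycle $i$ has at least $\varepsilon_i^{-58}$ steps, all within $O(\varepsilon_i)$ of $(A_{i+1},0)$. Only $O(\varepsilon_i^{-42})$ steps precede this stage. So the average at the end of the cycle is also within $O(\varepsilon_i)$ of $(A_{i+1},0)$. These points approach the two endpoints alternately. □

## 4. Applications and Comments

**Conic constraints.** The example applies to every cone allowed in [2]. Let $K$ be a pointed closed convex cone with nonempty interior, let $e_K\in\operatorname{int}K$, and impose $b\,e_K\preceq_K0$. This constraint is linear, satisfies Slater's condition, and is equivalent to $b\le0$. A multiplier $u$ in the dual cone enters PECGM only through $\langle u,e_K\rangle$, which ranges over $\mathbb R_+$. Hence every choice of multipliers gives the primal sequences of Theorem 3.4. In particular, convergence can fail with a semidefinite or a second order cone constraint of any size.

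**Tolerances and dimension.** The algorithm in [2] allows errors in (1). Exact steps are admissible for every sequence of tolerances, so no summability condition on the tolerances can guarantee convergence. In Theorem 3.4 we have $\min_Qf=\theta(0)<v_P$, and no $y^k$ is optimal, since otherwise the columns could not keep moving as they do: indeed $f(y^k)=0$ would force $y^k\in\Sigma$, whereas $r(Y^k)<\varepsilon^4/8$ in Stage 1, $r'(Y^k)<0$ in Stage 2, and Lemma 3.2 iii) keeps $\Sigma$ away from both regions. Theorem 2.3 therefore shows that three variables are necessary for an exact run with these properties and one affine constraint.

**Error bounds.** For convex functions, a Hölderian error bound is equivalent to a Łojasiewicz inequality [4]. Together with sufficient decrease and relative error conditions, such an inequality forces bounded descent sequences to converge [1]. By (13), the inequality holds in our example for the sum of $f$ and the indicator function of $C$. This method of proof therefore cannot be extended to PECGM under a Hölderian error bound alone.

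We have not optimized the exponent $120$, and we do not know whether quadratic growth implies convergence with one constraint. The function $f$ is nonsmooth and is built from infinitely many affine pieces. Convergence of $\{y^k\}$ for smooth or semialgebraic data is not settled here.
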